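# On Refuting by Verifying: Separating the Cube Policies of Dependency-Ordered QCDCL

Claude

*Autonomous unpublished manuscript*

## Abstract

In Quantified Conflict Driven Clause Learning (QCDCL), learnt cubes steer the search but never appear in the refutation extracted from a run. Choudhury and Mahajan (FSTTCS 2025) defined two ways of learning cubes alongside a dependency scheme $D$: with long-distance steps (Cube-LD), or with $D$ itself (Cube-$D$). Both shorten refutations, but their results do not tell the two apart.

We study these systems for the trivial, standard and reflexive resolution path schemes, with decisions that follow the prefix or one of these schemes. We map every true QBF $\Psi$, in polynomial time, to a false QBF with a three-step Q-resolution refutation. Up to a factor polynomial in $|\Psi|$, its shortest Cube-$D$ refutation is as long as the shortest Q($D$)-term-resolution proof of $\Psi$. For Cube-LD the analogous lower bound holds, and the upper bound holds for a restricted class of proofs.

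We also determine the simulation order of the six underlying term calculi. It follows that Cube-LD and Cube-$D$ are exponentially incomparable on false formulas, for both nontrivial schemes. Finally, preprocessing by ordinary universal reduction can lengthen refutations with cube learning exponentially, contrary to a proposition of that paper.

## 1 Introduction

Clause learning, the main technique of SAT solving, extends to quantified Boolean formulas (QBFs) as QCDCL [16]. A QCDCL solver learns clauses from assignments that falsify the matrix, and cubes from assignments that satisfy it. Beyersdorff and Böhm [3] turned the clause side into a proof system. Böhm, Peitl and Beyersdorff [6] added cubes and showed that they can shorten refutations exponentially, because a cube can assign a universal variable earlier than the decision order permits.

Choudhury and Mahajan [8] combined cube learning with dependency schemes, which detect dependencies in the prefix that can be ignored. Their systems have two cube policies. Cube-LD uses long-distance term resolution and no scheme. Cube-$D$ uses a scheme $D$ and no long-distance steps. With level-ordered decisions, each policy is strictly stronger than learning no cubes [8, Theorem 4.16].

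The refutations behind these speed-ups never resolve two cubes. They leave open whether the rules for deriving cubes matter on false formulas at all. The known separations for the underlying calculi, such as [4], do not answer this either. They concern clauses, and the situation is not symmetric: an initial cube must satisfy the whole matrix, and the schemes follow paths through existential variables only.

Throughout, the schemes are the trivial, standard and reflexive resolution path schemes $D^{trv}$, $D^{std}$ and $D^{rrs}$. A *dependency order* is the decision policy LEV-ORD, or $D'$-ORD for one of these schemes. We prove the following.

**Refutations inherit the complexity of term resolution.** From a true QBF $\Psi$ we build a false QBF $\mathsf{Lock}(\Psi)$ that has a three-step Q-resolution refutation. Under any dependency order, its minimum Cube-$D$ refutation size equals the minimum length of a Q($D$)-term-resolution proof of $\Psi$, up to a factor polynomial in $|\Psi|$. For long-distance policies the lower bound is the analogous one, and the upper bound holds for proofs that we call orderly (Theorem 3.4).

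**Dependency schemes shorten verifications.** The three schemes, with or without long-distance steps, give six term calculi. The only simulations among them are those that hold by definition (Theorem 4.9). In particular, long-distance term resolution does not simulate term resolution with $D^{std}$.

**The cube policies are incomparable.** For $D\in\{D^{std},D^{rrs}\}$, Cube-LD and Cube-$D$ are exponentially incomparable. This holds on false formulas under every dependency order, and on true formulas also under arbitrary decisions (Theorem 4.10). Under dependency orders, some false formulas are hard for both policies and easy for their combination (Theorem 4.11).

**Preprocessing can hurt.** Proposition 4.2 of [8] states that preprocessing with $D^{trv}$ or $D^{std}$ has no effect. With cube learning and a dependency order, it can lengthen refutations exponentially (Theorem 4.12).

These are results about the formal systems of [3, 6, 8]. The upper bounds use the freedom to order propagations and to learn non-minimal initial cubes. The lower bound for refutations uses the rule that conflicts take priority over propagations.

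Several ingredients come from earlier work. Pigeonhole traps for QCDCL appear in [3], and the reversion construction of [7] goes in the opposite direction to ours, from false formulas to true ones. Adding variables so that clause learning can replay a proof is an idea of [11]. The exact characterisations of QBF calculi in [3, 5] change the decision or propagation policy, whereas we keep both and change the formula. Our true formulas are related to the equality formulas [1], and using two copies to obstruct merging follows the squared equality formulas [2].

**Organisation of the paper.** Section 2 fixes the definitions. Section 3 proves the embedding. Section 4 constructs the true formulas and derives the separations. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Basic notation

QBFs are in prenex conjunctive normal form and have no tautological clauses. The *level* of a variable is the index of its quantifier block. We write $x^1=x$ and $x^0=\bar x$, and treat clauses, cubes and assignments as sets of literals. The empty clause is $\square$ and the empty cube is $\top$. A variable is *merged* in a cube if both of its literals occur there.

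### 2.2 Dependency schemes and term calculi

We use the definitions of [15]. A *link* for $x$ is an existential variable quantified after $x$.

- $D^{trv}$ consists of the pairs $(x,y)$ where $y$ is quantified after $x$, with the other quantifier.
- Such a pair is in $D^{std}$ if there is a sequence of clauses in which the first contains the variable $x$, the last contains the variable $y$, and consecutive clauses share a link for $x$.
- Such a pair is in $D^{rrs}$ if, for some literal $\ell$ on $y$, there are resolution paths from $x$ to $\ell$ and from $\bar x$ to $\bar\ell$. A resolution path from $\ell_1$ to $\ell_{2k}$ is a sequence $(\ell_1,\ell_2),\dots,(\ell_{2k-1},\ell_{2k})$. Each pair consists of literals on different variables from one clause, and $\ell_{2i+1}=\bar\ell_{2i}$ is a literal on a link for $x$.

We have $D^{rrs}\subseteq D^{std}\subseteq D^{trv}$. Dependencies are computed once, on the input formula.

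For a scheme $E$, the term calculi have three rules.

- An *axiom* is a cube without merged variables that shares a literal with every clause.
- *Reduction* deletes a literal on an existential $x$ if the cube has no universal variable $v$ with $(x,v)\in E$.
- *Resolution* derives $A\cup B$ from $A\wedge p$ and $B\wedge\bar p$, where $p$ is universal.

In Q($E$)-TermRes, abbreviated $\mathsf Q(E)$, a resolvent must have no merged variable. In LDQ($E$)-TermRes, abbreviated $\mathsf{LDQ}(E)$, the cubes $A$ and $B$ may have opposite literals on $x$, provided $x$ is existential and $(x,p)\notin E$.

A *derivation* is a sequence of lines, each the full reduction of an axiom or of a resolvent of two earlier lines. A *verification* is a derivation of $\top$. Requiring full reduction costs nothing, since replacing premises by subcubes either leaves a step valid or makes it unnecessary.

All six calculi can verify every true QBF, because $\mathsf Q(D^{trv})$ can [9]. We write $\mathrm{len}_R(\Psi)$ for the least number of lines in a verification of $\Psi$ in the calculus $R$. Repeated lines can be dropped, so $\mathrm{len}_R(\Psi)\le 4^N$ if $\Psi$ has $N$ variables.

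The clause calculus LDQ($D$)-Res starts from the matrix clauses and has the dual reduction and resolution rules. We use two known results.

- LDQ($D$)-Res is sound for all three schemes [14].
- Resolution refutations of the pigeonhole formula with $h$ holes and $h+1$ pigeons have $2^{\Omega(h)}$ steps [10].

### 2.3 QCDCL with cube learning

We recall the systems of [8]. Let $D$ be the scheme used for clauses. Let $R$ be the term calculus used for cubes, and $E$ its scheme.

A *trail* is a sequence of decided and propagated literals. Consider a cube with no false literal.

- It is *conflicting* if all its universal literals are true.
- It is *unit* if exactly one of its universal literals, say on $p$, is unassigned, and all its existential variables $x$ with $(x,p)\in E$ are assigned. It can then propagate the negation of that universal literal, and is called the *antecedent* of the propagation.

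Dually, a clause with no true literal is conflicting if all its existential literals are false. It is unit if exactly one existential literal, say on $x$, is unassigned, and all its universal variables $v$ with $(v,x)\in D$ are assigned. It can then propagate that literal.

Trails are *natural* [3]:

- **(N1)** A trail ends as soon as some clause or cube is conflicting, with one such constraint as its conflict.
- **(N2)** No decision is made while some clause or cube is unit.

If several constraints are unit, any of them may be used first. Under LEV-ORD, a variable can be decided once all variables of lower level are assigned. Under $D'$-ORD, $x$ can be decided once all $y$ with $(y,x)\in D'$ are assigned. ANY-ORD has no restriction.

One constraint is learnt from each trail. After a conflict, one walks back along the trail, resolving the current constraint with antecedents and reducing. Any constraint obtained on the way can be learnt. For clauses these are LDQ($D$)-Res steps [8, Lemma 3.12]. For cubes, a step is performed exactly when it is valid in $R$. If a trail assigns all variables, satisfies all clauses and satisfies no cube, one can learn the reduction of any subset of it that satisfies all clauses.

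We denote this system by $\mathsf{QCDCL}^{\mathrm{Ord}}(D,\mathsf{Cube}[R])$. The two policies of [8] are
$$\text{Cube-LD}=\mathsf{Cube}[\mathsf{LDQ}(D^{trv})],\qquad \text{Cube-}D=\mathsf{Cube}[\mathsf Q(D)].$$

A refutation learns $\square$ and a verification learns $\top$. The *size* of either is the total length of its trails. Every choice of $R$ is sound for refutations, since $\square$ comes with an LDQ($D$)-Res derivation. No argument below depends on the soundness of $\mathsf{LDQ}(D^{std})$ or $\mathsf{LDQ}(D^{rrs})$.

Finally, $\mathrm{red}\text{-}D_0(\Phi)$ is $\Phi$ with every clause fully reduced according to $D_0$, and with the same prefix. The system $D_0+\mathsf P$ runs $\mathsf P$ on $\mathrm{red}\text{-}D_0(\Phi)$.

## 3 Embedding term resolution in QCDCL refutations

### 3.1 Defining the formulas Pad and Lock

Let $\Psi=\mathcal Q\cdot\psi$ be a true QBF with $N$ variables. Since $\Psi$ is true, every clause of $\psi$ has an existential literal.

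Let $q$ be the least power of two with $q\ge 6N$. We introduce a set $Z$ of universal *control variables*:

- two variables $u$ and $g$;
- a variable $d_\ell$ for each literal $\ell$ on a universal variable of $\Psi$;
- a *tag variable* for each point of $\mathbb F_q^2$.

A *tag* is the set of tag variables on the graph of a polynomial of degree below $2N$ over $\mathbb F_q$. There are $q^{2N}\ge 4^N$ tags. Each has $q\ge 6N$ elements, and two distinct tags share fewer than $2N$. Hence
$$\text{no tag is contained in the union of at most three other tags.}\tag{1}$$
This is the superimposed code of Kautz and Singleton [13].

Let $\mathsf{PHP}$ be the pigeonhole formula with $N^2$ holes, on new variables $Y$. Let $V$ consist of $Z$ and the universal variables of $\Psi$. For a set $U$ of variables, $\mathsf{Tie}(U)$ denotes the two clauses $e\vee\bigvee_{a\in U}a$ and $e\vee\bigvee_{a\in U}\bar a$.

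**Formula 3.1.** The QBF $\mathsf{Pad}(\Psi)$ has the prefix $\exists e,Y\ \forall Z\ \mathcal Q\ \exists s,t$ and the following clauses.

- *Padded clauses:* $K\vee\bigvee_{z\in Z}z$ for each $K\in\psi$.
- *Tie clauses:* $(e)$, $\mathsf{Tie}(Y\cup V\cup\{s,t\})$, and $\mathsf{Tie}(Z\cup\{x\})$ for each existential variable $x$ of $\Psi$.

The QBF $\mathsf{Lock}(\Psi)$ also has the *lock clauses*
$$\bar u\vee s,\qquad \bar u\vee\bar s\vee t,\qquad \bar u\vee\bar s\vee\bar t,\qquad \bar u\vee\bar s\vee H\quad(H\in\mathsf{PHP}).$$

Both formulas have $O(N^4)$ variables and are computable in polynomial time. The formula $\mathsf{Pad}(\Psi)$ is true. The first three lock clauses refute $\mathsf{Lock}(\Psi)$ with two resolutions and one reduction.

To use this short refutation, QCDCL must make $u$ true before all of $Y$ is assigned. Only a cube whose sole universal literal is $\bar u$ can start such a propagation, and learning that cube amounts to verifying $\Psi$. The other control variables let QCDCL replay a given verification.

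**Proposition 3.2.** Let $D$ be any of the three schemes, and let $\Phi$ be $\mathsf{Pad}(\Psi)$ or $\mathsf{Lock}(\Psi)$.

1. $D(\Phi)$ contains $(y,v)$, $(v,s)$ and $(v,t)$ for all $y\in Y$ and $v\in V$. It contains $(z,x)$ for all $z\in Z$ and all existential variables $x$ of $\Psi$.
2. $D(\Phi)$ and $D(\Psi)$ agree on pairs of variables of $\Psi$.
3. $\mathrm{red}\text{-}D(\mathsf{Lock}(\Psi))=\mathsf{Lock}(\mathrm{red}\text{-}D(\Psi))$, and likewise for $\mathsf{Pad}$.

*Proof.* For (1), the two clauses of a tie provide the two resolution paths, so these pairs are in $D^{rrs}$.

For (2), paths in $\Psi$ survive padding. Conversely, consider a sequence of clauses witnessing a dependency between two variables of $\Psi$. Its links are existential variables of $\Psi$, or $s$ or $t$. One end of the sequence contains an existential variable of $\Psi$, and no clause contains such a variable together with $s$ or $t$. So the sequence uses only padded clauses and clauses of $\mathsf{Tie}(Z\cup\{x\})$. The latter contain just one variable of $\Psi$. They can be dropped from a $D^{std}$-sequence and cannot occur in a resolution path.

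Statement (3) follows from (1) and (2). No tie or lock clause can be reduced, and no padded clause loses a control literal. ∎

For long-distance proofs we need a mild restriction, similar in spirit to the modified long-distance calculus of [5].

**Definition 3.3.** A resolution step with pivot $p$ is *orderly* if one of its premises has the following property. For each existential variable $x$ of this premise that precedes $p$, neither $x$ nor any variable of lower level than $x$ is merged in the unreduced resolvent. A verification is orderly if all its steps are.

Every $\mathsf Q(E)$-verification is orderly.

**Theorem 3.4.** Let $\Psi$ be a true QBF with $N$ variables. Let $R$ be any of the six term calculi and $D$ any of the three schemes.

1. If $\Psi$ has an orderly $R$-verification of length $m$, then $\mathsf{QCDCL}^{\text{LEV-ORD}}(D,\mathsf{Cube}[R])$ refutes $\mathsf{Lock}(\Psi)$ and verifies $\mathsf{Pad}(\Psi)$ in size $O(N^5m)$.
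2. For every dependency order, refutations of $\mathsf{Lock}(\Psi)$ in $\mathsf{QCDCL}^{\mathrm{Ord}}(D,\mathsf{Cube}[R])$ have size $\Omega(\mathrm{len}_R(\Psi))$. Verifications of $\mathsf{Pad}(\Psi)$ have size at least $\mathrm{len}_R(\Psi)$, even under ANY-ORD.

For $R=\mathsf Q(E)$, and in particular for Cube-$D$, these bounds match up to a factor $O(N^5)$.

### 3.2 The upper bound

Let $A_1,\dots,A_m$ be an orderly verification. We may assume that its lines are distinct, so $m\le 4^N$ and only $A_m$ is empty. Every earlier line is reduced and nonempty, and hence has a universal literal. Two cubes have at most one valid resolvent, so distinct derived lines have distinct pairs of premises.

Choose distinct tags $\tau_1,\dots,\tau_{m-1}$ and put $\tau_m=\emptyset$. For a set $\sigma$ of tag variables, write
$$\langle\sigma;A\rangle=\bar u\wedge\bigwedge_{c\in\sigma}\bar c\wedge A .$$
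We will learn the *line cubes* $L_k=\langle\tau_k;A_k\rangle$ in order, ending with $L_m=\bar u$. A line cube can be switched off by making one of its tag variables true.

All our trails are level-ordered and begin by propagating $e$. Our cubes also contain $e$ unless reduction removes it, and we omit this literal from the notation. No clause is learnt before the last trail.

**Observation 3.5.** On such a trail, if neither $u$ nor $\bar g$ occurs, no clause is unit or conflicting after $e$ is propagated. For $\mathsf{Pad}(\Psi)$, the literal $u$ may occur.

*Proof.* The tie clauses are satisfied. By induction along the trail, the remaining existential variables are assigned only by decisions. So while a control variable is unassigned, so are $s$ and the existential variables of $\Psi$.

A padded clause is therefore satisfied by $g$, or contains $g$ and an existential $x$ that are both unassigned, with $(g,x)\in D$. A lock clause is satisfied by $\bar u$, or has $u$ and $s$ both unassigned, with $(u,s)\in D$. ∎

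**Lemma 3.6.** Let $\alpha$ be a total assignment containing $e$, $g$ and $\bar u$. Suppose that every cube learnt so far has a universal literal that is false under $\alpha$. Then the reduction of any axiom $A\subset\alpha$ can be learnt with one trail. For $\mathsf{Pad}(\Psi)$, $\alpha$ may contain $u$ instead of $\bar u$.

*Proof.* Decide according to $\alpha$, and propagate whenever a cube is unit. While the trail agrees with $\alpha$, no cube is conflicting. The unassigned universal literal of a unit cube must be one that $\alpha$ falsifies, so the propagation agrees with $\alpha$. The trail therefore ends as $\alpha$, which satisfies all clauses and no cube. ∎

*Proof of Theorem 3.4(1).* First, for each $d_\ell$, learn the *forcing cube*
$$F_\ell=\langle\emptyset;\,d_\ell\wedge\bar\ell\rangle .$$
It is an axiom, because $d_\ell$ satisfies all padded clauses. Lemma 3.6 applies when all other $d$-variables are false. From now on, assigning $d_\ell$ and $\bar u$ lets us propagate $\ell$.

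We now process the lines in order. Besides forcing cubes and line cubes, we learn just two kinds of cubes. For a line $k$ with premises $i$ and $j$, they are

- the *raw resolvent* $\langle\tau_i\cup\tau_j;A_k\rangle$, and
- the *shadows* $\langle\tau_k;c\wedge\hat A_k\rangle$ of line $k$, for $c\in(\tau_i\cup\tau_j)\setminus\tau_k$.

Here $\hat A_k$ is $A_k$ with one literal of each merged variable deleted. By Proposition 3.2(2), reduction acts on the literals of $\Psi$ exactly as it does in $\Psi$.

**Axiom lines.** Let $A_k$ be the reduction of an axiom $A$ of $\Psi$. Take $\alpha\supseteq A$ in which all $d$-variables are false and the false tag variables are exactly those of $\tau_k$. This falsifies the forcing cubes and, by (1), a tag literal of every other learnt cube. Lemma 3.6 yields $L_k$.

**Derived lines.** Let $A_k$ be derived from $A_i$ and $A_j$ with pivot $p$, and put $\sigma=\tau_i\cup\tau_j$. By (1), $\sigma\setminus\tau_k$ is nonempty.

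In all trails for this line, the tag variables outside $\sigma\cup\tau_k$ are made true. By (1), this falsifies every cube that carries a tag $\tau_h$ with $h\notin\{i,j,k\}$. That includes all earlier raw resolvents. Among the old cubes, only the forcing cubes, $L_i$, $L_j$ and the shadows of lines $i$ and $j$ need attention.

*Step 1: learn the raw resolvent.* Decide $Y$ arbitrarily and make $g$ true. Decide all tag variables, making exactly those in $\sigma$ false. Decide all $d$-variables, making $d_\ell$ true exactly when $\ell\in A_k$. Then decide $\bar u$. These decisions respect (N2), because until the last one every cube has two unassigned universal literals: $\bar u$ and a literal of $\Psi$.

Let the forcing cubes propagate the universal literals of $A_k$. No conflict arises, as $p$ is unassigned. The cubes that are not falsified are now $L_i$, $L_j$ and some of their shadows. In each of them, $p$ is the only unassigned universal variable.

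Take the premise given by Definition 3.3, and let $X$ be the set of its existential literals that precede $p$. If $X$ is empty, its line cube is already unit. Otherwise, let $\lambda$ be the highest level in $X$. Decide the unassigned variables of level below $\lambda$ in level order, and then the rest of $X$, always agreeing with $A_i\cup A_j$. Stop as soon as $L_i$ or $L_j$ is unit. This happens at the latest when $X$ is assigned.

By orderliness, none of the decided variables is merged in $A_i\cup A_j$, so agreement is possible and neither line cube is falsified. A shadow has the same variables of $\Psi$ as its line cube, so it is unit only if the line cube is. Thus (N2) is respected.

Let the unit line cube propagate a value for $p$. The other line cube is now conflicting, and one step of conflict analysis gives $\langle\sigma;A_k\rangle$.

*Step 2: learn the shadows.* Let $c\in\sigma\setminus\tau_k$. The cube $\langle\tau_k;c\wedge\hat A_k\rangle$ is an axiom, since it contains $c$. Reduction removes nothing from $\hat A_k$, since $A_k$ is reduced.

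By symmetry, assume $c\in\tau_i$. Choose $\alpha\supseteq\hat A_k$ so that

- all $d$-variables are false,
- the false tag variables are exactly $(\sigma\cup\tau_k)\setminus\{c\}$, and
- the value of $p$ falsifies $A_j$.

The value of $c$ falsifies the raw resolvent, $L_i$ and the shadows of line $i$. The value of $p$ falsifies $L_j$ and the shadows of line $j$. Each shadow of line $k$ learnt so far contains a positive tag literal $c'\ne c$, which is false. So Lemma 3.6 applies.

*Step 3: change the tag.* Decide $Y$, $g$ and the $d$-variables as in Step 1. Make the variables of $\tau_k$ false and the tag variables outside $\sigma\cup\tau_k$ true. Leave $\sigma\setminus\tau_k$ unassigned, and decide $\bar u$. Until this decision, every cube has an unassigned universal literal besides $\bar u$, either from $\Psi$ or on $\sigma\setminus\tau_k$. So (N2) holds. We make no further decisions.

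Let the forcing cubes propagate the universal literals of $A_k$. Then let the shadows of line $k$ propagate $\bar c$ for each $c\in\sigma\setminus\tau_k$.

No conflict occurs before the last of these propagations. The cubes $L_i$, $L_j$ and their shadows have $p$ unassigned. Each cube from Steps 1 and 2 has a literal on $\sigma\setminus\tau_k$ that is not true. After the last propagation, the raw resolvent is conflicting.

Conflict analysis resolves the raw resolvent with the shadows in turn and reaches $\langle\tau_k;A_k\rangle=L_k$, which we learn. These steps are valid in $R$. Apart from the pivot $c$, the premises clash only on variables merged in $A_k$, and those are quantified after $c$. If $R$ forbids merging, there are no such variables.

**The end of the run.** We have now learnt $L_m=\bar u$. For $\mathsf{Lock}(\Psi)$, the trail $e,u,s,t,\square$ consists of propagations only. From it we learn $\square$, using the first three lock clauses.

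For $\mathsf{Pad}(\Psi)$, every learnt cube contains $\bar u$, so Lemma 3.6 lets us learn the axiom $u$. The trail $e,u,\top$ then yields $\top$.

There are $O(N)$ forcing cubes and at most $2q+2=O(N)$ trails per line. Each trail has length $O(N^4)$, which gives the bound. ∎

### 3.3 The lower bound

**Lemma 3.7.** Suppose a cube has no positive control literal and no universal literal of $\Psi$. If it has an $R$-derivation of length $m$ from $\mathsf{Pad}(\Psi)$ or $\mathsf{Lock}(\Psi)$, then $\mathrm{len}_R(\Psi)\le m$.

*Proof.* For each line without a positive control literal, we derive from $\Psi$ a subcube of that line, using at most one new line. Proposition 3.2(2) lets us copy reductions and resolutions.

An axiom without a positive control literal satisfies the padded clauses through literals of $\Psi$. Its literals of $\Psi$ therefore form an axiom of $\Psi$.

If the pivot is a control variable $z$, the premise containing $\bar z$ has no positive control literal, and we reuse its subcube. If the pivot belongs to $\Psi$, neither premise has a positive control literal. We resolve their subcubes, or reuse one that lacks the pivot.

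For the given cube, the resulting line is reduced and has no universal literal. So it is $\top$. ∎

*Proof of Theorem 3.4(2).* For $\mathsf{Pad}(\Psi)$, apply Lemma 3.7 to $\top$.

Now consider a refutation of $\mathsf{Lock}(\Psi)$. Every cube axiom contains $\bar u$, since otherwise it would have to contain $s$, $t$ and $\bar t$. So $u$ is never a pivot, and every learnt cube contains $\bar u$. If some learnt cube has no other universal literal, Lemma 3.7 shows that the refutation has size at least $\mathrm{len}_R(\Psi)$.

Assume instead that every learnt cube has at least two universal literals. Then the first universal literal on any trail is a decision. By Proposition 3.2(1),
$$\text{all of }Y\text{ is assigned before any universal variable.}\tag{2}$$

The variable $e$ is never false, and no clause contains $\bar e$. So tie clauses take no part in conflict analysis, and we ignore them. Padded clauses and lock clauses share no existential variable, so each learnt clause is derived from one of these two groups alone.

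The padded clauses cannot yield $\square$. Deleting the control literals from such a derivation would give an LDQ($D$)-Res refutation of the true formula $\Psi$. Hence $\square$ is derived from lock clauses.

Call $\bar u\vee\bar s\vee t$ and $\bar u\vee\bar s\vee\bar t$ the *key clauses*. We claim that no trail uses a key clause as its conflict or as an antecedent.

Argue by induction over the trails. By the induction hypothesis, only the key clauses contain the variable $t$. Every clause that contains the variable $s$ or $t$ also contains $\bar u$, because $\bar u$ cannot be reduced in their presence.

While $s$ and $t$ are both unassigned, no key clause is unit or conflicting. Consider the moment when the first of them is assigned. Since $(u,s)$ and $(u,t)$ belong to all three schemes, $u$ is already assigned, whether this step is a decision or a propagation.

- If $u$ is false, the key clauses are satisfied for the rest of the trail.
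- If $u$ is true, then by (2) some $H\in\mathsf{PHP}$ is falsified. The clause $\bar u\vee s$ is unit, so by (N2) the step is a propagation. It assigns $s$, because only a key clause could propagate $t$. Now $\bar u\vee s$ or $\bar u\vee\bar s\vee H$ is falsified. By (N1), the trail ends with $t$ unassigned, and no key clause has been used.

This proves the claim. So $\square$ is derived from $\bar u\vee s$ and the clauses $\bar u\vee\bar s\vee H$. Setting $u=s=1$ gives a resolution refutation of $\mathsf{PHP}$, which has $2^{\Omega(N^2)}$ steps. Since $\mathrm{len}_R(\Psi)\le 4^N$, the size is again $\Omega(\mathrm{len}_R(\Psi))$. ∎

## 4 Separating the cube policies

### 4.1 Some new formulae

Let $n\ge2$. Define the pairwise contradictory cubes
$$S_0=\bar p_1\wedge\dots\wedge\bar p_n,\qquad S_i=p_i\wedge\bar p_{i+1}\wedge\dots\wedge\bar p_n\quad(i\in[n]).$$
In our formulas the existential player copies $w_1,\dots,w_n$ to $x_1,\dots,x_n$. The universal player checks one position, the last $i$ for which $p_i$ is true.

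**Formula 4.1.** $\mathsf{Last}_n$ has the prefix $\forall w_1\cdots w_n\,\exists x_1\cdots x_n\,\forall p_1\cdots p_n\,\exists r_1\cdots r_n$. For each $i\in[n]$ it has the clauses
$$\bar r_i\vee\ell\ \ (\ell\in S_i),\qquad r_i\vee\bigvee_{\ell\in S_i}\bar\ell,\qquad \bar r_i\vee x_i\vee\bar w_i,\qquad \bar r_i\vee\bar x_i\vee w_i .$$
We use three variants.

- $\mathsf{TwoLast}_n$ is the conjunction of $\mathsf{Last}_n$ and a copy on primed variables, with corresponding quantifier blocks united.
- $\mathsf{LinkedLast}_n$ is $\mathsf{TwoLast}_n$ with the additional clause $\bigvee_i(\bar r_i\vee\bar r'_i)$.
- $\mathsf{TiedLast}_n$ is $\mathsf{Last}_n$ with a new innermost existential variable $f$ and the clauses $f\vee\bigvee_i(x_i\vee p_i\vee r_i)$ and $f\vee\bigvee_i(\bar x_i\vee\bar p_i\vee\bar r_i)$.

Call a scheme *full* on one of these formulas if it contains every pair $(x,p)$ with $x$ in the second block and $p$ in the third.

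**Proposition 4.2.**

1. In $\mathsf{TwoLast}_n$, $(x_i,v)\in D^{std}$ only if $v\in\{p_i,\dots,p_n\}$. The same holds in the primed copy.
2. In $\mathsf{LinkedLast}_n$, $D^{std}$ is full, and $D^{rrs}$ has no pair $(x,v)$ with $x$ existential.
3. In $\mathsf{TiedLast}_n$, $D^{rrs}$ is full.
4. Preprocessing with any of the three schemes leaves all three formulas unchanged.

*Proof.* (1) The only link reachable from $x_i$ is $r_i$, and the third-block variables occurring with $r_i$ are $p_i,\dots,p_n$.

(2) The new clause joins all the $r$-variables, so $D^{std}$ is full. A resolution path from $x_i$ or $\bar x_i$ to the third block must pass through the only clause in which $r_i$ is positive. So from both literals it reaches the same single polarity of each $p_j$ with $j\ge i$, and nothing else in that block.

(3) The two new clauses provide the required paths.

(4) The clauses of $\mathsf{Last}_n$ show that $D^{rrs}$ contains $(w_i,x_i)$, and $(p_j,r_i)$ for $j\ge i$. These pairs block every universal literal in all three formulas. ∎

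We begin with upper bounds. For $1\le i\le k\le n$ and $b\in\{0,1\}$, put
$$B^b_{i,k}=w_i^b\wedge x_i^b\wedge p_i\wedge\bar p_{i+1}\wedge\dots\wedge\bar p_k .$$
Also put $B^b_{0,k}=\bar p_1\wedge\dots\wedge\bar p_k$ for $0\le k\le n$, so that $B^b_{0,0}=\top$.

We call the $2n+1$ cubes $B^b_{i,n}$ *basic*. Each extends to an axiom of $\mathsf{Last}_n$ by making $r_j$ true exactly when $j=i$. Reduction removes these $r$-literals again.

**Lemma 4.3.** Suppose that, for every $k$, $(x_k,v)\in E$ only if $v\in\{p_k,\dots,p_n\}$. Let $A$ be a cube on other variables, none of them merged. Then $\mathsf Q(E)$ derives the reduction of $A$ from the cubes $A\wedge B^b_{i,n}$ in $O(n^2)$ steps.

*Proof.* Suppose we have $A\wedge B^b_{i,k}$ for all $i\le k$ and both $b$. For $i<k$ and $a\in\{0,1\}$, resolve $A\wedge B^b_{i,k}$ with $A\wedge B^a_{k,k}$ on $p_k$. The result is
$$A\wedge B^b_{i,k-1}\wedge w_k^a\wedge x_k^a .$$
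It contains none of $p_k,\dots,p_n$, so $x_k^a$ can be reduced. Resolving the results for $a=0,1$ on $w_k$ gives $A\wedge B^b_{i,k-1}$. Repeat for $k=n,\dots,1$. ∎

**Lemma 4.4.** The following orderly verifications exist:

1. of $\mathsf{TwoLast}_n$ in $\mathsf Q(D^{std})$, of length $O(n^3)$;
2. of $\mathsf{LinkedLast}_n$ in $\mathsf Q(D^{rrs})$, of length $O(n^3)$;
3. of $\mathsf{TiedLast}_n$ in $\mathsf{LDQ}(D^{trv})$, of length $O(n)$.

*Proof.* For (1) and (2), the conjunction of one basic cube from each copy extends to an axiom. Since $n\ge2$, this axiom contains some $\bar r_j$, and so satisfies the extra clause of $\mathsf{LinkedLast}_n$. By Proposition 4.2, Lemma 4.3 applies to both copies. Apply it to the primed copy $2n+1$ times, with $A$ ranging over the unprimed basic cubes. Then apply it to the unprimed copy with $A=\top$.

For (3), add $f$ to the axioms; it is reduced at once. Let
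$$M_i=\{x_j,\bar x_j: j\le i\}\cup\{\bar p_{i+1},\dots,\bar p_n\}.$$
The cube $M_0$ is basic. To obtain $M_i$, resolve $M_{i-1}$ with each of $B^0_{i,n}$ and $B^1_{i,n}$ on $p_i$, and resolve the two results on $w_i$. The cube $M_n$ reduces to $\top$.

In a step on $p_i$, the premises clash only on the pivot. The basic premise witnesses orderliness: its only existential variable is $x_i$, which is not merged and has no existential variable at a lower level. In a step on $w_i$, no existential variable precedes the pivot, so the step is valid and orderly. ∎

The lower bounds combine the tracing argument of [12] with a count of the existential player's responses, as in [1].

**Lemma 4.5.** Verifications have length at least $2^n$ in each of these cases:

1. $\mathsf{TwoLast}_n$ in $\mathsf{LDQ}(D^{trv})$;
2. $\mathsf{LinkedLast}_n$ in $\mathsf{LDQ}(D^{std})$;
3. $\mathsf{TiedLast}_n$ in $\mathsf Q(D^{rrs})$.

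*Proof.* In each case the scheme is full. Call a line *open* if it contains a variable of the third block. The reduction that produces an open line deletes no literal of the second block. Every axiom line is open, because an axiom must meet both $\bar r_n\vee p_n$ and $r_n\vee\bar p_n$.

Fix an assignment $\omega$ to the first block. Let $K_\omega$ be the first line that is not open and whose universal literals are true under $\omega$. It exists, since $\top$ is such a line, and it is not an axiom line. Its pivot $p$ is not in the first block, since otherwise one premise would be an earlier such line. So $p$ is in the third block, and it is the only third-block variable of either premise.

*Claim.* Let $K$ be a premise of $K_\omega$, and let $j\in[n]$. If $S_j$ does not contradict the pivot literal of $K$, then $K$ contains $x_j^{\omega(w_j)}$. The same holds in the primed copy.

To see this, extend $\omega$, $S_j$ and the pivot literal of $K$ to an assignment $\beta$ of all universal variables. Walk from $K$ back to an axiom, always choosing the premise whose pivot literal is true under $\beta$. Every line on this walk precedes $K_\omega$, and its universal literals are true under $\beta$. So every such line is open.

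The axiom we reach can meet $r_j\vee\bigvee_{\ell\in S_j}\bar\ell$ only in $r_j$. It therefore lacks $\bar r_j$, and can meet
$$\bar r_j\vee x_j^{\omega(w_j)}\vee w_j^{1-\omega(w_j)}$$
only in $x_j^{\omega(w_j)}$. This literal survives along the walk to $K$. The claim follows.

In case (3), every $S_j$ is compatible with at least one premise. So the unreduced resolvent contains $x_j^{\omega(w_j)}$ for all $j$. It has no merged variable, so it determines $\omega$. The $2^n$ assignments thus give $2^n$ different lines.

In cases (1) and (2), suppose $p$ is unprimed; the other case is symmetric. Every $S'_j$ is compatible with both premises, so both contain $(x'_j)^{\omega(w'_j)}$. The scheme contains $(x'_j,p)$, so the premises may not clash on $x'_j$. Hence neither contains the opposite literal.

The premises of $K_\omega$ therefore determine $\omega$ on $w'_1,\dots,w'_n$. Each line serves as $K_\omega$ for at most $2^n$ of the $4^n$ assignments, so there are at least $2^n$ lines. ∎

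Let $\mathsf{Both}_n$ be the conjunction of $\mathsf{TiedLast}_n$ and $\mathsf{TwoLast}_n$ on disjoint variables, with their prefixes concatenated in this order. Dependencies within each conjunct are as before, so preprocessing leaves $\mathsf{Both}_n$ unchanged.

**Lemma 4.6.** $\mathsf{Both}_n$ has an orderly $\mathsf{LDQ}(D^{std})$-verification of length $O(n^4)$. It needs length at least $2^n$ in $\mathsf{LDQ}(D^{trv})$ and in $\mathsf Q(D^{rrs})$.

*Proof.* The scheme $D^{std}$ has no pair across the two conjuncts. For each basic cube $A$ of $\mathsf{TiedLast}_n$, attach $A$ to every line of the verification in Lemma 4.4(1). This derives $A$. Finish with Lemma 4.4(3).

Conversely, a verification of $\mathsf{Both}_n$ yields a verification of either conjunct that is no longer. Delete the other conjunct's literals, replace each step on a deleted pivot by one of its premises, and pass to subcubes as in Lemma 3.7. Now apply Lemma 4.5. ∎

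The last family is sensitive to preprocessing.

**Formula 4.7.** $\mathsf{Stair}_n$ has the prefix $\forall w_1\cdots w_n\,\exists x_1\forall p_1\cdots\exists x_n\forall p_n$. For each $i\in[n]$ it has the clauses
$$x_i\vee\bar w_i\vee\bigvee_{\ell\in S_i}\bar\ell,\qquad \bar x_i\vee w_i\vee\bigvee_{\ell\in S_i}\bar\ell .$$

**Lemma 4.8.** $\mathsf{Stair}_n$ has a $\mathsf Q(D^{trv})$-verification of length $O(n^2)$. For each of the three schemes $D_0$, the formula $\mathrm{red}\text{-}D_0(\mathsf{Stair}_n)$ needs length at least $2^n$ in all six calculi.

*Proof.* The basic cubes are axioms, and the universal variables after $x_k$ are $p_k,\dots,p_n$. So Lemma 4.3 gives the upper bound.

Preprocessing deletes every $p$-literal and leaves the clauses $x_i\vee\bar w_i$ and $\bar x_i\vee w_i$. We now argue as in [12]. Every axiom must assign all of $w_1,\dots,w_n$. For each assignment to the universal variables, walking back from $\top$ reaches an axiom that agrees with it. So there are at least $2^n$ axiom lines. ∎

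### 4.2 Strength relations between the proof systems

The table collects these bounds. Every formula in it has $O(n)$ variables.

| Formula | Short orderly verification in | Length at least $2^n$ in |
|---|---|---|
| $\mathsf{TwoLast}_n$ | $\mathsf Q(D^{std})$ | $\mathsf{LDQ}(D^{trv})$ |
| $\mathsf{LinkedLast}_n$ | $\mathsf Q(D^{rrs})$ | $\mathsf{LDQ}(D^{std})$ |
| $\mathsf{TiedLast}_n$ | $\mathsf{LDQ}(D^{trv})$ | $\mathsf Q(D^{rrs})$ |
| $\mathsf{Both}_n$ | $\mathsf{LDQ}(D^{std})$ | $\mathsf{LDQ}(D^{trv})$ and $\mathsf Q(D^{rrs})$ |
| $\mathsf{Stair}_n$ | $\mathsf Q(D^{trv})$ | all six calculi, after preprocessing |

Write $R\preceq R'$ if the scheme of $R'$ is contained in that of $R$, and $R'$ allows long-distance steps whenever $R$ does. In that case every rule application of $R$ is valid in $R'$. The additional reductions only delete existential literals, so they preserve orderliness.

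**Theorem 4.9.** Among the six term calculi, $R'$ simulates $R$ if and only if $R\preceq R'$. If $R\not\preceq R'$, there are true QBFs with four quantifier blocks and $O(n)$ variables that have orderly $R$-verifications of length $O(n^3)$ and need length at least $2^n$ in $R'$.

*Proof.* The simulations are immediate, so let $R\not\preceq R'$. If $R$ allows long-distance steps and $R'$ does not, use $\mathsf{TiedLast}_n$. Otherwise the scheme of $R$ is strictly finer than that of $R'$. Use $\mathsf{TwoLast}_n$ if the scheme of $R'$ is $D^{trv}$, and $\mathsf{LinkedLast}_n$ if it is $D^{std}$. The bounds are Lemmas 4.4 and 4.5. ∎

Theorem 3.4 carries these separations over to refutations. In the next two theorems, each bound holds for all three clause schemes, with or without preprocessing by any of the three schemes.

**Theorem 4.10.** Let $R\not\preceq R'$. There are false QBFs of size polynomial in $n$ that have polynomial-size LEV-ORD refutations with $\mathsf{Cube}[R]$, and need size $\Omega(2^n)$ with $\mathsf{Cube}[R']$ under every dependency order. There are true QBFs with the same bounds for verifications, where the lower bound also holds under ANY-ORD.

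In particular, for $D\in\{D^{std},D^{rrs}\}$ and every dependency order, the refutation systems
$$\mathsf{QCDCL}^{\mathrm{Ord}}(D,\text{Cube-LD})\quad\text{and}\quad\mathsf{QCDCL}^{\mathrm{Ord}}(D,\text{Cube-}D)$$
are incomparable. For $D=D^{trv}$, the second does not simulate the first.

*Proof.* Take $\Psi_n$ from Theorem 4.9, and apply Theorem 3.4 to $\mathsf{Lock}(\Psi_n)$ and $\mathsf{Pad}(\Psi_n)$. By Propositions 3.2(3) and 4.2(4), preprocessing changes neither formula. LEV-ORD trails are permitted under all the other decision policies, which gives the last statements. ∎

The systems of [8] allow cubes to use either a scheme or long-distance steps. Requiring this choice has an exponential cost.

**Theorem 4.11.** The false formulas $\mathsf{Lock}(\mathsf{Both}_n)$ have polynomial-size LEV-ORD refutations with $\mathsf{Cube}[\mathsf{LDQ}(D^{std})]$. Under every dependency order, they need size $\Omega(2^n)$ with Cube-LD, and with Cube-$D$ for each of the three schemes.

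*Proof.* Combine Lemma 4.6, Theorem 3.4 and Proposition 3.2(3), using $\mathsf Q(D)\preceq\mathsf Q(D^{rrs})$. ∎

**Theorem 4.12.** Let $D_0$ and $D$ be any of the three schemes, $R$ any of the six calculi, and Ord any dependency order. The false formulas $\mathsf{Lock}(\mathsf{Stair}_n)$ have polynomial-size refutations in $\mathsf{QCDCL}^{\mathrm{Ord}}(D,\mathsf{Cube}[R])$. They need size $\Omega(2^n)$ in $D_0+\mathsf{QCDCL}^{\mathrm{Ord}}(D,\mathsf{Cube}[R])$.

*Proof.* By Proposition 3.2(3), preprocessing produces $\mathsf{Lock}(\mathrm{red}\text{-}D_0(\mathsf{Stair}_n))$. Apply Lemma 4.8 and Theorem 3.4. ∎

For $D_0\in\{D^{trv},D^{std}\}$, this is a counterexample to the Cube-LD and Cube-$D$ cases of [8, Proposition 4.2]. The proof given there compares the propagations available before and after preprocessing. However, an initial cube may satisfy a clause through a literal that preprocessing deletes, and our basic cubes do so. The example does not affect the case without cube learning.

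## 5 Conclusions

Under dependency orders, a QCDCL refutation can be forced to spend almost all its effort on a term derivation, even when the extracted refutation has three steps. Every separation among the six term calculi therefore reappears on false formulas. In particular, for the two nontrivial schemes, neither cube policy of [8] can replace the other.

Three questions remain.

1. Are the cube policies incomparable on false formulas under ANY-ORD? Our construction does not show this, because one can then refute $\mathsf{Lock}(\Psi)$ by deciding $u$ first.
2. Does $R\preceq R'$ imply that $\mathsf{Cube}[R']$ simulates $\mathsf{Cube}[R]$? The first case to settle is whether Cube-LD simulates Cube-$D^{trv}$.
3. Can the orderliness assumption be removed from the long-distance case of Theorem 3.4?
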